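\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\xx}{\mathsf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\title{\textbf{Inertial Mirror Descent with Memory:\\
the Rate of Independent Sampling from Dependent Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We remove the independence assumption from A.~Nazin's theorem on inertial
mirror descent. For observations with mixing time $m$, the known error bounds
in nonsmooth convex problems have order $\sqrt{m/t}$. We describe an algorithm
whose error at every query point has order $\Lambda/\sqrt t$, where $\Lambda$
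measures only the second moment and the predictability of subgradients at fixed
points. The mixing time is confined to an additive term. If only a final
estimate is required, a sample spanning $k$ mixing times gives the rate
$t^{-(1-2^{-k})/2}$, and we prove that this exponent is optimal for every $k$.
Thus, in the worst case, about $\log\log t$ mixing times are necessary and
sufficient for the rate $t^{-1/2}$.
\end{abstract}

\section{The idea of the method}

Inertial mirror descent (IMD) \cite{Nazin} minimizes $f(x)=\E Q(x,Z)$ with error
$O(t^{-1/2})$ at its current point, provided the observations are independent.
Without independence the current point is correlated with the next observation,
and the subgradient is biased. The usual analysis goes back $m$ steps, to a point
that the data have forgotten, and loses a factor $\sqrt m$. This section explains
informally how the loss can be avoided.

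Take the Euclidean norm and a differentiable convex loss. Let $y^\circ$ minimize
$f(y)+\frac\lambda2\|y\|^2$ and put $\xi(Z)=\nabla Q(y^\circ,Z)-\nabla f(y^\circ)$.
Monotonicity of $\nabla Q$ gives
\[
 \ip{\nabla Q(y,Z)+\lambda y}{y-y^\circ}\ \ge\
 \lambda\|y-y^\circ\|^2+\ip{\xi(Z)}{y-y^\circ}.
\]
This holds however $y$ depends on $Z$. So only the noise at one nonrandom point
has to be controlled. For this purpose we give the method a memory:
\[
 y_s=\arg\min_y\Big\{\ip{\nabla Q(y_{s-1},Z_s)}{y}+\tfrac\lambda2\|y\|^2
      +\sum\nolimits_j c_{j,s}\|y-y_{s-2^j}\|^2\Big\}.
\]
The analysis of this step leaves a negative term $-c_{j,s}\|y_s-y_{s-2^j}\|^2$,
which absorbs the correlation between noise and trajectory on the time scale
$2^j$. After $n$ steps, $y^\circ$ is located to within $n^{-1/2}/\lambda$.

The resulting error $\lambda+n^{-1/2}/\lambda$ is at best $n^{-1/4}$. We
therefore center a stronger penalty at the point just found and repeat on a new
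block of data. Independence is needed only between blocks, and each block halves
the distance from the exponent to $1/2$. An outer inertial recursion then makes
all query points accurate.

\begin{remark}
The outer recursion is that of \cite{Nazin}; see also \cite{NS,Cut}. Nesting a
proximal solver in such a recursion is the scheme of gradient sliding \cite{Lan}.
Chains of growing penalties were used for confidence boosting \cite{DDXZ} and for
privacy \cite{FKT}. Exponents of the form $1-2^{-k}$ are familiar from batched
bandits \cite{PRCS}. The dyadic treatment of conditional means comes from limit
theorems for stationary sequences \cite{MW,PU}.\hfill$\square$
\end{remark}

\section{Stochastic optimization problem with dependent observations}

Let $X\subset\RR^N$ be convex and compact, with diameter $D$ in a norm
$\|\cdot\|$ whose dual is $\|\cdot\|_*$. We consider
\[
 f(x)=\E Q(x,Z)\to\min_{x\in X},
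\]
with a minimizer $x^*$ and minimal value $f^*$. The loss $Q(\cdot,z)$ is convex,
$Q(x,Z)$ is integrable, and $\nabla Q$ is a measurable choice of subgradient.
Each observation $Z_1,Z_2,\dots$ has the law of $Z$ and supplies at most one
subgradient, in the order of arrival. Put $\F_t=\sigma(Z_1,\dots,Z_t)$ and
$\xi_t(x)=\nabla Q(x,Z_t)-\E\nabla Q(x,Z)$.

\medskip\noindent\textbf{Assumption (A).}
\emph{$\E\|\nabla Q(y,Z_t)\|_*^2\le L^2$ for all $t\ge1$ and all
$\F_{t-1}$-measurable $y\in X$.}

\medskip\noindent\textbf{Assumption (B).}
\emph{For every nonrandom $x\in X$, all $t,j\ge0$ and $1\le l\le2^j$,}
\[
 \E\Big\|\E\Big[\sum\nolimits_{i=t+1}^{t+l}\xi_i(x)\,\Big|\,\F_t\Big]\Big\|_*^2
 \le 2^ja_j^2 .
\]

By (A), $f$ is $L$-Lipschitz. Mixing is measured by the coefficient of absolute
regularity
\[
 b(m)=\sup_t d_{\rm TV}\big(\mathrm{Law}(Z_{\le t},Z_{>t+m}),\
       \mathrm{Law}(Z_{\le t})\otimes\mathrm{Law}(Z_{>t+m})\big).
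\]
The leading constant in our bounds is
\begin{equation}\label{Lam}
 \Lambda=2L+\sum\nolimits_{j=0}^Ja_j,\qquad J=\lceil\log_2n\rceil,
\end{equation}
where $n$ is a parameter of the algorithm.

\begin{remark}\label{ex}
The following cases are checked directly.
\begin{itemize}
\item[(a)] For independent observations, (A) is the moment condition of
\cite{Nazin}, $a_j=0$, $b(0)=0$ and $\Lambda=2L$.
\item[(b)] If $b(m)=0$ with $m\ge1$, one may take $a_j=2L2^{-j/2}\min(2^j,m)$.
Hence $\Lambda\le16L\sqrt m$ always holds in this case.
\item[(c)] If $\E\|\sum_{i=t+1}^{t+l}\xi_i(x)\|_*^2\le L^2l$ for all $x,t,l$, one
may take $a_j=L$. If also $b(m)=0$ with $m\ge1$, one may take
$a_j=L\min(1,\sqrt{m/2^j})$, so $\Lambda\le L(\log_2m+7)$. In the Euclidean norm,
the condition on sums holds for pairwise independent observations. Both
conditions hold for independent random reshufflings of $m$ Lipschitz losses.
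\item[(d)] In the Euclidean norm, let $(Z_t)$ be a stationary Markov chain whose
kernel has norm at most $1-\gamma$ on centered $L^2$ functions. One may take
$a_j=L2^{-j/2}\min(2^j,1/\gamma)$, so $\Lambda\le9L/\sqrt\gamma$ whatever the
mixing time.\hfill$\square$
\end{itemize}
\end{remark}

\begin{remark}
Later refinements for this problem, such as \cite{Cut,LZ,MOSZ}, assume
conditionally unbiased subgradients. For dependent data the closest result is
ergodic mirror descent \cite{DAJJ}. It bounds the error of an averaged iterate by
order $\sqrt{m/t}$, which is sharp if nothing but the mixing time $m$ is known.
Adaptation to unknown $m$ is studied in \cite{DL}. Under reshuffling, the
subgradient method has error $m^{1/4}/\sqrt t$, up to logarithms
\cite{KLMS,LZ2}. For least squares it is known that mixing need affect only a
burn-in period \cite{ZTPM}. We know of no such result for general nonsmooth
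convex losses.\hfill$\square$
\end{remark}

\section{The algorithm. Main results}

The geometry is the same as in \cite{Nazin}.

\medskip\noindent\textbf{Assumption (L).}
\emph{The proxy function $V:X\to\RR_+$ is convex and lower semicontinuous, and
$W(\zeta)=\max_{x\in X}\{-\ip\zeta x-V(x)\}$ is differentiable with
$\|\nabla W(\zeta)-\nabla W(\zeta')\|\le\alpha^{-1}\|\zeta-\zeta'\|_*$.}

\medskip
Write $\xx(\zeta)=-\nabla W(\zeta)\in X$. Fix integers $k\ge1$, $n\ge2^k$,
$m\ge0$ and a number $\beta_0>0$. Set
\[
 q=n^{2^{-k}},\qquad w_0=\frac{2L+a_0}\Lambda,\qquad
 w_j=\frac{a_j}\Lambda\ \ (1\le j\le J),\qquad
 p_j(s)=\frac{w_j\,(s_+)^2}{2^{j+1}} .
\]
Thus $\sum_jw_j=1$. In the algorithm and its analysis, sums over $j$ run from $0$
to $J$, and terms with a zero coefficient are omitted. The algorithm has three
levels.

\medskip\noindent\textbf{Block$(\zeta_0,\lambda,\nu)$} uses $\nu\le n$ consecutive
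observations, renumbered from 1. With $y_s=\xx(\zeta_s)$ and
$g_s=\nabla Q(y_{s-1},Z_s)$, compute for $s=1,\dots,\nu$
\begin{equation}\label{rec}
 \pi_s\zeta_s=s\Big(\zeta_0+\frac{g_s}\lambda\Big)
   +\sum_jp_j(s-2^j)\,\zeta_{s-2^j},\qquad \pi_s=s+\sum_jp_j(s-2^j).
\end{equation}
Return $\bar\zeta=S^{-1}\sum_{s=1}^\nu\mu_s\zeta_s$, where $S=\nu(\nu+1)/2$ and
$\mu_s=\pi_s-\sum_{j:\,s+2^j\le\nu}p_j(s)$.

\medskip\noindent\textbf{Stage$(\zeta^{(0)},\lambda)$} computes, for $i=1,\dots,k$,
\[
 \zeta^{(i)}=\mathrm{Block}\big(\zeta^{(i-1)},\lambda_i,\lfloor2^{-i}n\rfloor\big),
 \qquad\lambda_i=4^{i-1}q^{2^{i-1}-1}\lambda .
\]
It returns the pair $(\zeta^{(1)},\xx(\zeta^{(k)}))$. It skips $m$ observations
after each block, and enough more at the end to occupy exactly $n+km$ observations.

\medskip\noindent\textbf{Inertial recursion.} Put $\theta_0=0$ and
$\bar x_0=\xx(0)$. For $r=1,2,\dots$, use the loss
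$Q_r(y,Z)=r\,Q\big(\frac{r-1}r\bar x_{r-1}+\frac1ry,\,Z\big)$ to compute
\begin{equation}\label{outer}
 (\theta_r,z_r)=\mathrm{Stage}\Big(\sqrt{\tfrac{r-1}r}\,\theta_{r-1},\
     \beta_0\sqrt{r/n}\Big),\qquad
 \bar x_r=\bar x_{r-1}+\frac{z_r-\bar x_{r-1}}r .
\end{equation}
A subgradient of $Q_r$ at $y$ is $\nabla Q$ evaluated at
$\frac{r-1}r\bar x_{r-1}+\frac1ry\in X$. Let $x_t$ denote the point of $X$ at
which $Z_{t+1}$ is used. If $Z_{t+1}$ is skipped during stage $r$, put
$x_t=\bar x_{r-1}$.

\begin{theorem}\label{main}
Under (A), (B) and (L), for every $r\ge1$,
\[
 \E f(\bar x_r)-f^*\le
 \Big(\beta_0V(x^*)+\frac{450\,q\Lambda^2}{\alpha\beta_0}\Big)\frac1{\sqrt{rn}}
 +LD\,(rk-1)\,b(m).
\]
\end{theorem}

\begin{corollary}[every query point]\label{c1}
Let $k=1+\lceil\log_2\log_2(m+2)\rceil$ and $n=k(m+2)$. Then for every $t\ge1$,
\[
 \E f(x_t)-f^*\le
 \Big(\beta_0V(x^*)+\frac{900\,\Lambda^2}{\alpha\beta_0}\Big)\frac2{\sqrt t}
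 +LD\Big(\frac{2n}t+t\,b(m)\Big).
\]
\end{corollary}

\begin{corollary}[final estimate]\label{c2}
Let $V(x^*)\le\overline V$ and
$\beta_0=\Lambda\,(450q)^{1/2}(\alpha\overline V)^{-1/2}$. The point $\bar x_1$
uses only the first $n+(k-1)m$ observations, and
\[
 \E f(\bar x_1)-f^*\le43\,\Lambda\,(\overline V/\alpha)^{1/2}\,
 n^{-(1-2^{-k})/2}+LD\,(k-1)\,b(m).
\]
\end{corollary}

\begin{remark}
For independent observations and $m=0$, Corollary~\ref{c1} returns the bound of
\cite{Nazin}, with larger numerical constants and an extra term $4LD/t$. The gain
is that the same form of bound survives dependence.

In Corollary~\ref{c2}, take $k=\lceil\log_2\log_2t\rceil$ and $n=t-(k-1)m$, where
$t\ge\max(16,2km)$. Then $n^{-(1-2^{-k})/2}\le2/\sqrt t$. With a Euclidean proxy
function this gives the following rates.
\begin{itemize}
\item For the chain of Remark~\ref{ex}(d), with
$b(m)\le2^{-\lfloor m/\tau\rfloor}$, the error is $O(LD/\sqrt{\gamma t})$ once
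$t\ge C\tau\ln t\,\ln\ln t$ for an absolute constant $C$. The mixing time $\tau$
has disappeared from the rate.
\item Under reshuffling the error is $O(LD\ln(2m)/\sqrt t)$ after $2k$ passes.
This replaces the factor $m^{1/4}$ by a logarithm.
\end{itemize}
The choice $k=1$ needs no mixing at all. For example, pairwise independent
observations give the rate $t^{-1/4}\ln t$.\hfill$\square$
\end{remark}

The exponent in Corollary~\ref{c2} cannot be improved.

\begin{theorem}\label{low}
Let $k,m\ge1$ and $t=km\ge20$. There are a dimension $N$ and a stationary
reversible finite Markov chain with $\gamma=1/2$ and
$b(m+\lceil2\log_2t\rceil)\le1/t$ that have the following property. Let $X$ be
the Euclidean unit ball of $\RR^N$. Consider any randomized algorithm that, for
$i=1,\dots,t$, chooses $x_{i-1}\in X$ and observes $Z_i$ and
$\nabla Q(x_{i-1},Z_i)$, and then outputs $\hat x\in X$. For some nonnegative
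convex loss with $\|\nabla Q\|\le3$,
\[
 \E f(\hat x)-f^*\ge\frac1{32\sqrt k}\;t^{-(1-2^{-k})/2}.
\]
\end{theorem}

\begin{remark}
For fixed $k$ and large $m$, apply Corollary~\ref{c2} to this chain with gaps
$m+\lceil2\log_2t\rceil$. Then $n\ge m/2$, and the two bounds agree up to a factor
$O(k)$. If $k\le\frac12\log_2\log_2t$, the lower bound exceeds $t^{-1/2}$ by an
unbounded factor. So the order $\log\log t$ of the number of mixing times is
exact. The lower bound uses a very large dimension. We do not claim that the term
$n/t$ in Corollary~\ref{c1} or the logarithm in Remark~\ref{ex}(c) is optimal.
The algorithm requires $L$, the numbers $a_j$, and a choice of $m$.
\hfill$\square$
\end{remark}

\section{Proofs}

Put $R_\zeta(x)=V(x)+\ip\zeta x+W(\zeta)$. This function is convex in $\zeta$, and
$R_0\le V$. We have $V(x)\ge-\ip{\zeta+d}x-W(\zeta+d)$ and, by (L),
$W(\zeta+d)\le W(\zeta)-\ip d{\xx(\zeta)}+\|d\|_*^2/(2\alpha)$. Optimizing over
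$d$, and using that the maximum defining $W$ is attained, gives
\begin{equation}\label{R}
 R_\zeta(x)\ge\tfrac\alpha2\|x-\xx(\zeta)\|^2,\qquad R_\zeta(\xx(\zeta))=0 .
\end{equation}
For a random vector $v$, write $|v|_2=(\E\|v\|^2)^{1/2}$.

\subsection{One block}

No mixing is used in this subsection.

\begin{lemma}\label{block}
Let $\zeta_0$ be nonrandom, $F=f+\lambda R_{\zeta_0}$, and
$\bar\zeta=\mathrm{Block}(\zeta_0,\lambda,\nu)$. For every nonrandom $u\in X$,
\[
 \min_XF+\lambda\,\E R_{\bar\zeta}(u)\le F(u)+\frac{12\Lambda^2}{\alpha\lambda(\nu+1)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pathwise inequality.} Since $p_j(s)-p_j(s-2^j)\le w_js$, the
weights $\mu_s$ are nonnegative. They sum to $S$. By \eqref{rec}, the functions
\[
 \pi_sR_{\zeta_s}\quad\text{and}\quad
 s\big(R_{\zeta_0}+\lambda^{-1}\ip{g_s}\cdot\big)+\sum_jp_j(s-2^j)R_{\zeta_{s-2^j}}
\]
differ by a constant. Subtract their values at $y_s$ from their values at $u$, and
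sum over $s$. The terms $R_{\zeta_s}(u)$ collect with coefficients $\mu_s$.
Convexity in $\zeta$ and \eqref{R} give
\begin{equation}\label{path}
 \lambda SR_{\bar\zeta}(u)\le\sum_ss\,G_s
 -\frac{\alpha\lambda}2\sum_{s,j}p_j(s-2^j)\|y_s-y_{s-2^j}\|^2,
\end{equation}
where $G_s=\lambda R_{\zeta_0}(u)-\lambda R_{\zeta_0}(y_s)+\ip{g_s}{u-y_s}$.

\emph{Step 2: moving the noise to nonrandom points.} Fix $\varepsilon>0$ and a
finite $\varepsilon/(2L)$-net $\{x^i\}$ of $X$. The affine functions
$\ell_i(x,z)=Q(x^i,z)+\ip{\nabla Q(x^i,z)}{x-x^i}$ minorize $Q$, and
$\max_i\E\ell_i(x,Z)\ge f(x)-\varepsilon$. By the minimax theorem, some convex
combination $\ell$ of the $\ell_i$, with mean $\bar\ell(x)=\E\ell(x,Z)$, satisfies
$\min_X(\bar\ell+\lambda R_{\zeta_0})\ge\min_XF-\varepsilon$.

Let $h$ be the slope of $\bar\ell$ and $h+\xi_s$ the slope of $\ell(\cdot,Z_s)$.
Then $\|h\|_*\le L$. Being a convex combination of the $\xi_s(x^i)$, the sequence
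$\xi_s$ is centered and satisfies (B). Put $y^\circ=\xx(\zeta_0+h/\lambda)$. By
\eqref{R},
\[
 \bar\ell(y)+\lambda R_{\zeta_0}(y)\ge\min_XF-\varepsilon
  +\tfrac{\alpha\lambda}2\|y-y^\circ\|^2\qquad(y\in X).
\]
Also $\ip{g_s}{u-y_{s-1}}\le Q(u,Z_s)-\ell(y_{s-1},Z_s)$. Since $y^\circ$ is
nonrandom,
\[
 \E\ell(y_{s-1},Z_s)=\E\bar\ell(y_s)+\E\ip h{y_{s-1}-y_s}+\E\ip{\xi_s}{y_{s-1}-y^\circ}.
\]
Combining these three relations with (A), we obtain
\begin{equation}\label{G}
 \E G_s\le F(u)-\min_XF+\varepsilon-\tfrac{\alpha\lambda}2|y_s-y^\circ|_2^2
 +2L|y_s-y_{s-1}|_2-\E\ip{\xi_s}{y_{s-1}-y^\circ}.
\end{equation}

\emph{Step 3: the correlation term.} Define
\[
 U_{j,s}=2^{-j/2}(s-2^j)_+\,|y_s-y_{s-2^j}|_2,\qquad Y_s=\sqrt s\,|y_s-y^\circ|_2 .
\]
Let $e_s=(s+1)(y_s-y^\circ)$ for $s\ge1$, and $e_s=0$ for $s\le0$. Since $y_0$ is
nonrandom,
\[
 \mathcal C:=\E\sum_{s=1}^\nu s\ip{\xi_s}{y_{s-1}-y^\circ}
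   =\E\sum_{s=1}^{\nu-1}\ip{\xi_{s+1}}{e_s}.
\]
Introduce the operators $(H_je)_s=2^{-j}\sum_{i=0}^{2^j-1}e_{s-i}$ and
$(\Delta_je)_s=e_s-e_{s-2^j}$. Then $H_0$ is the identity and
$H_j-H_{j+1}=\frac12H_j\Delta_j$. Moreover $\Delta_Je=e$ on $\{s\le\nu\}$, because
$2^J\ge\nu$. On this range, therefore,
\[
 e=\tfrac12\sum\nolimits_{j<J}H_j\Delta_je+H_J\Delta_Je .
\]
Changing the order of summation gives
\[
 \sum_{s=1}^{\nu-1}\ip{\xi_{s+1}}{(H_j\Delta_je)_s}
 =2^{-j}\sum_{s=1}^{\nu-1}\Big\langle\sum_{i=s+1}^{\min(s+2^j,\nu)}\xi_i,\ (\Delta_je)_s\Big\rangle .
\]
The vector $(\Delta_je)_s$ is $\F_s$-measurable. Conditioning on $\F_s$ and using
(B) and the Cauchy--Schwarz inequality, we get
$|\mathcal C|\le\sum_{s,j}a_j2^{-j/2}|(\Delta_je)_s|_2$.

Write $l=2^j$. For $s>l$ we have
$e_s-e_{s-l}=(s-l+1)(y_s-y_{s-l})+l(y_s-y^\circ)$. For $s\le l$ we have
$e_s-e_{s-l}=(s+1)(y_s-y^\circ)$. In both cases
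$2^{-j/2}|(\Delta_je)_s|_2\le2U_{j,s}+2Y_s$. Hence
\begin{equation}\label{C}
 |\mathcal C|\le\sum_{s=1}^\nu\Big(2\Lambda Y_s+\sum_j2a_jU_{j,s}\Big).
\end{equation}

\emph{Step 4: absorption.} The last term of \eqref{path} has expectation
$-\frac{\alpha\lambda}4\sum_{s,j}w_jU_{j,s}^2$. For $s\ge2$ we have
$2Ls|y_s-y_{s-1}|_2\le4LU_{0,s}$. Insert \eqref{G} and \eqref{C} into
\eqref{path}. Apart from $s(F(u)-\min F+\varepsilon)$, an index $s\ge2$
contributes at most
\[
 \sum_jw_j\Big(2\Lambda U_{j,s}-\frac{\alpha\lambda}4U_{j,s}^2\Big)
 +2\Lambda Y_s-\frac{\alpha\lambda}2Y_s^2\le\frac{(4+2)\Lambda^2}{\alpha\lambda}.
\]
For $s=1$ all $U_{j,1}$ vanish. Since $\zeta_1=\zeta_0+g_1/\lambda$, (L) gives
$2L|y_1-y_0|_2\le2L^2/(\alpha\lambda)$, so the same bound holds. Sum over $s$,
divide by $S$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and its corollaries}

The point $\bar x_r$ depends on $rk$ blocks, separated by gaps of at least $m$
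observations. By induction from the definition of $b(m)$, their joint law is
within $(rk-1)b(m)$ in total variation of the product of their laws; this is the
blocking argument of \cite{Yu}. Since $0\le f-f^*\le LD$, it suffices to prove the
theorem for independent blocks and without its last term.

Each block satisfies (A) and (B) for the filtration generated by its own
observations; for (B) this is Jensen's inequality. So Lemma~\ref{block} applies to
each block conditionally on the preceding ones.

\begin{lemma}\label{stage}
Let the blocks be independent, let $\zeta$ and $u\in X$ be nonrandom, and let
$(\theta,z)=\mathrm{Stage}(\zeta,\lambda)$. Then
\[
 \E\big[f(z)+\lambda R_\theta(u)\big]\le f(u)+\lambda R_\zeta(u)
   +\frac{225\,q\Lambda^2}{\alpha\lambda n}.
\]
\end{lemma}

\begin{proof}
Put $\omega=12\Lambda^2/(\alpha n)$. For $i=1,\dots,k+1$, let $u_i$ minimize
$F_i=f+\lambda_iR_{\zeta^{(i-1)}}$, with $\lambda_{k+1}$ given by the same formula
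as the other $\lambda_i$. Note that $\lfloor2^{-i}n\rfloor+1\ge2^{-i}n$.
Lemma~\ref{block} at the point $u_i$ gives
$\E R_{\zeta^{(i)}}(u_i)\le2^i\omega/\lambda_i^2$ for $i\le k$. Now
\[
 \min F_{i+1}\le F_{i+1}(u_i)\le\min F_i+\lambda_{i+1}R_{\zeta^{(i)}}(u_i),
 \qquad\frac{\lambda_{i+1}}{\lambda_i^2}=\frac{4^{2-i}q}\lambda .
\]
Therefore $\E\min F_{k+1}\le\min F_1+16q\omega/\lambda$. By \eqref{R} and the
identity $\lambda_{k+1}=4^kn\lambda/q$,
\[
 f(z)\le f(u_{k+1})+L\|z-u_{k+1}\|\le\min F_{k+1}+\frac{L^2}{2\alpha\lambda_{k+1}}
 \le\min F_{k+1}+\frac{q\Lambda^2}{\alpha\lambda n}.
\]
Finally, Lemma~\ref{block} for the first block gives
$\min F_1+\lambda\E R_\theta(u)\le f(u)+\lambda R_\zeta(u)+2\omega/\lambda$. Add
the three estimates and use $18\cdot12+1\le225$.
\end{proof}

Given the earlier stages, the loss $Q_r$ satisfies (A) and (B) with the same
constants. Its mean $f_r$ obeys
\[
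 f_r(z_r)=rf(\bar x_r),\qquad f_r(x^*)\le(r-1)f(\bar x_{r-1})+f^* .
\]
Put $\eta_r=\beta_0\sqrt{r/n}$. The input of stage $r$ in \eqref{outer} is
$\zeta=(\eta_{r-1}/\eta_r)\theta_{r-1}$. By convexity in $\zeta$,
$\eta_rR_\zeta\le\eta_{r-1}R_{\theta_{r-1}}+(\eta_r-\eta_{r-1})V$. Let
$\Phi_r=r(f(\bar x_r)-f^*)+\eta_rR_{\theta_r}(x^*)$, so that $\Phi_0=0$.
Lemma~\ref{stage} with $u=x^*$ gives
\[
 \E\Phi_r\le\E\Phi_{r-1}+(\eta_r-\eta_{r-1})V(x^*)
   +\frac{225\,q\Lambda^2}{\alpha\beta_0\sqrt{rn}}.
\]
Sum these inequalities, use $\sum_{i\le r}i^{-1/2}\le2\sqrt r$ and
$R_{\theta_r}\ge0$, and divide by $r$. This proves Theorem~\ref{main}.
Corollary~\ref{c2} is the case $r=1$.

The parameters of Corollary~\ref{c1} satisfy $n\ge2^k$ and $q\le2$, and a stage has
length $T=n+km\le2n$. For $t<T$ the bound is trivial. Otherwise let
$r=\lfloor t/T\rfloor$. Then $rn\ge t/4$, $rk\le t$, and
$\|x_t-\bar x_r\|\le D/(r+1)\le2Dn/t$. The corollary follows from
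Theorem~\ref{main} and the Lipschitz property of $f$.\hfill$\square$

\subsection{Proof of Theorem \ref{low}}

The loss below hides a penalty from recently seen observations, in the spirit of
the counterexample to uniform convergence in \cite{SSSS}. Random rotation is a
standard device for handling arbitrary algorithms; see \cite{WS}. In this
subsection $j$ runs from $1$ to $k$. Define
\[
 \rho_j=(4kt)^{1-2^{j-k-1}}\ \ (1\le j\le k+1),\qquad
 \kappa_j=\rho_{j+1}^{-1/2},\qquad\varepsilon=\tfrac12\rho_1^{-1/2},
\]
and $K=k(kt)^{k/2}$, $\delta=1/(20K)$. Then $\rho_{k+1}=1$ and
$\rho_j=2\sqrt{kt\rho_{j+1}}$. Also $\kappa_j\le1$ and $\sum_j\kappa_j^2\le3/2$.

\medskip\noindent\emph{The chain.} Let $d=2^mt$ and $\mathcal Z=\{1,\dots,M\}^d$,
with $M$ large. Start from the uniform law. At each step, redraw every coordinate
uniformly with probability $1/2$, independently of the others. This chain is
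reversible with $\gamma=1/2$. Once every coordinate has been redrawn the past is
forgotten, so $b(l)\le d2^{-l-1}$. This gives the stated mixing bound. Call two
states \emph{related} if they agree in at least one coordinate.

\medskip\noindent\emph{The loss.} Take $N_0=1+k|\mathcal Z|$ orthonormal vectors
$u$ and $v_{j,z}$, $z\in\mathcal Z$, obtained from coordinate vectors of $\RR^N$ by
a Haar-distributed orthogonal matrix $O$. Let $P$ be the projection onto their
span. Let $P_j$ be the projection onto the span of $\{v_{j,z}\}_z$, and $P_{j,z}$
the projection onto the span of the $v_{j,z'}$ with $z'$ unrelated to $z$. Put
\[
 Q(x,z)=2-\varepsilon\ip ux+\sum_j\Big(k^{-1/2}\ip{v_{j,z}}x+\kappa_j\|P_{j,z}x\|\Big).
\]
This loss is convex and nonnegative on $X$. The $i$th answer is
\[
 g_i=-\varepsilon u+\sum_j\big(k^{-1/2}v_{j,Z_i}+\kappa_jh_{j,i}\big),
\]
where $h_{j,i}$ is the unit vector along $P_{j,Z_i}x_{i-1}$, or zero if that
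vector vanishes. Hence $\|g_i\|\le\frac12+1+\sqrt{3/2}<3$.

For large $M$, the linear terms in $v_{j,Z}$ have a mean slope of norm
$|\mathcal Z|^{-1/2}\le\varepsilon/4$. Furthermore
$\E\|P_{j,Z}x\|^2=(1-1/M)^d\|P_jx\|^2$ and $\|P_{j,Z}x\|\le\|P_jx\|$, so
$\E\|P_{j,Z}x\|\ge\frac12\|P_jx\|$. Since $f^*\le f(u)=2-\varepsilon$, it follows
that for $x\in X$
\begin{equation}\label{good}
 f(x)-f^*<\varepsilon/4\quad\Longrightarrow\quad
 \ip ux>\tfrac12\ \text{ and }\ \|P_jx\|\le\varepsilon/\kappa_j\ \text{ for all }j.
\end{equation}

\noindent\emph{A likely event.} Treat $\hat x$ as one more query $x_t$. Let
$\phi_i$ be the normalized component of $x_i$ orthogonal to all earlier queries
and answers, or zero if this component vanishes. Consider three conditions:
\begin{itemize}
\item[(i)] $Z_1,\dots,Z_t$ are distinct, and $Z_i,Z_{i'}$ are related whenever
$|i-i'|\le m$;
\item[(ii)] $\sum_j\sum_{i<i'}\ip{h_{j,i}}{v_{j,Z_{i'}}}^2\le\delta^2$;
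\item[(iii)] $\sum_{i=0}^t\|P\phi_i\|^2\le\delta^2$.
\end{itemize}
Condition (i) fails with probability at most
$t^2\big((3/4)^d+(1-2^{-m})^d\big)<1/4$.

Given $O$, the algorithm's randomness and $Z_1,\dots,Z_i$, the state $Z_{i'}$ with
$i'>i$ equals a prescribed state unrelated to $Z_i$ with probability at most
$M^{-d}$. So the sum in (ii) has expectation at most $kt^2M^{-d}$.

For (iii), condition on the chain and the algorithm's randomness. A query $x$
determines its answer through $O^\top x$, and the answer reveals $O$ on one further
vector. By invariance of Haar measure, $O$ remains uniform among the orthogonal
matrices consistent with the vectors revealed so far. Hence a nonzero
$O^\top\phi_i$ is conditionally uniform on the unit sphere of a subspace of
dimension at least $N-2t$. This gives $\E\|P\phi_i\|^2\le N_0/(N-2t)$.

Choose first $M$ and then $N$ large enough. By Markov's inequality, (i)--(iii) hold
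together with probability at least $1/2$. We show that on this event
$f(\hat x)-f^*\ge\varepsilon/4$.

\medskip\noindent\emph{The contradiction.} Suppose otherwise, so that $\hat x$
satisfies the conclusions of \eqref{good}. Write $\hat x=\tilde x+\sum_id_i\phi_i$
with $\tilde x=\sum_ic_ig_i$, and $d_i=0$ when $\phi_i=0$. The nonzero $\phi_i$ are
orthonormal and $Pg_i=g_i$. Thus (iii) gives
\[
 1\ge\|(I-P)\hat x\|\ge(1-\delta)\Big(\sum d_i^2\Big)^{1/2},
 \qquad\text{whence}\qquad\|P\hat x-\tilde x\|\le2\delta .
\]
Put $I_j=\{i:(j-1)m<i\le t\}$, $C_j=\sum_{i\in I_j}|c_i|$ and $C_{k+1}=0$. Let
$\Pi_j$ be the projection onto the span of $\{v_{j,Z_i}:i\in I_j\}$. By (i),
\[
 \Pi_j\tilde x=k^{-1/2}\sum_{i\in I_j}c_iv_{j,Z_i}+\kappa_j\sum_{i=1}^tc_i\Pi_jh_{j,i},
\]
and the first term has norm at least $C_j/\sqrt{kt}$.

Let $i\le jm$. Every $i'\in I_j$ with $i'\le i$ satisfies $i-i'<m$, so $Z_{i'}$ is
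related to $Z_i$ and $h_{j,i}\perp v_{j,Z_{i'}}$. By (ii), therefore,
$\|\Pi_jh_{j,i}\|\le\delta$. For $i>jm$ we use $\|h_{j,i}\|\le1$. Since
$\|\Pi_j\tilde x\|\le\varepsilon/\kappa_j+2\delta$, we obtain
\[
 C_j\le\sqrt{kt}\,\big(\varepsilon/\kappa_j+\kappa_jC_{j+1}+\delta(C_1+2)\big).
\]
Backward induction on $j$ gives
\[
 C_j\le\varepsilon\rho_j+\delta(C_1+2)\sum\nolimits_{l=1}^{k+1-j}(kt)^{l/2}.
\]
For $j=1$ this yields $\varepsilon C_1\le\frac14+\frac1{20}(\varepsilon C_1+1)$, so
$\varepsilon C_1<\frac13$. On the other hand,
$\frac12<\ip u{\hat x}\le\varepsilon C_1+2\delta\le\varepsilon C_1+\frac1{10}$. This
is a contradiction.

The expected error, averaged over $O$, is thus at least
$\varepsilon/8\ge t^{-(1-2^{-k})/2}/(32\sqrt k)$. Some fixed $O$ attains at least
this value.\hfill$\square$

\end{document}
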